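# Möbius Ladder Separation with Two Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Borndörfer and Weismantel on the acyclic subdigraph polytope: for a rational point that satisfies the bound and dicycle constraints, the *odd cycle of diwalk inequalities* can be separated in polynomial time. This class contains their Möbius ladder inequalities, with dicycles of any length. The proof reads a ladder as a closed tour of two tokens and finds the best tour by a shortest path computation. On $n$ nodes, it yields a most violated inequality in $O(n^5)$ arithmetic operations.

**Mathematics Subject Classification (MSC 2020).** 90C10, 90C27, 90C57

## 1 Introduction

This paper is concerned with the *separation of Möbius ladder inequalities* for the acyclic subdigraph problem.

A Möbius ladder is a ring of an odd number of dicycles, each sharing a dipath with the next. Neither the number of dicycles nor their length is bounded. Borndörfer & Weismantel [2000] placed the associated inequalities in the larger class of *odd cycle of diwalk inequalities*. They proved that this class can be separated in polynomial time at every rational point satisfying the bound and dicycle constraints. This is the main separation result of their article (Theorem 3.3 and Corollary 3.4 there). Their proof uses an exchange argument to reduce to shortest diwalks, assembles these into $\Theta(n^4)$ composite diwalks, joins the composites in a conflict graph, and calls the odd cycle separation routine for the stable set polytope.

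Our aim is to prove the same theorem directly. Put two tokens on the ends of a rung of the ladder. One travels along the arcs, the other against them, and at the next rung they trade places. A ladder is then a closed tour of the tokens. If every trade earns a rebate of $1/2$, the violated inequalities come from the tours that have an odd number of trades and cost less than $1/2$. The one-line count that makes the inequalities valid also shows that no tour has negative cost. Hence shortest paths find the cheapest odd tour.

The token moves are borrowed from work of Feldman & Ruhl [2006] on directed Steiner networks. Our contribution is to recognize ladders as closed tours of this game and to introduce the rebate.

The paper has two further parts. Section 2 fixes notation, states the only result that we use without proof, and recalls earlier approaches. Section 3 contains the proof and ends with a comparison.

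## 2 Terminology

Let $D_n=(V,A)$ be the complete digraph on $n\ge 2$ nodes. A *diwalk* may repeat nodes and arcs. It is *empty* if it consists of a single node, and *closed* if it ends where it starts. We write $PQ$ for the concatenation of diwalks $P$ and $Q$. The number $|W|$ of arcs of a diwalk $W$ and the sum $x(W)$ of the values $x_a$ over its arcs are both taken *with multiplicities*.

We need one textbook fact.

**2.1 Theorem (Floyd [1962], Johnson [1977], Fredman & Tarjan [1987])**
*Consider a digraph with $N$ nodes, $M$ arcs, rational arc costs, and no dicycle of negative cost. Whenever one node can be reached from another, some dipath is a cheapest diwalk between them. Such dipaths can be computed for all pairs of nodes in polynomial time, with $O(NM+N^2\log N)$ arithmetic operations.*

Three earlier approaches to Möbius ladder separation are relevant here.

**Set Packing Relaxations.** Borndörfer & Weismantel [2000, 2001] form a *conflict graph* whose nodes are the acyclic arc sets of $D_n$. Two sets are adjacent if their union contains a dicycle. An inequality for the stable set polytope of this graph is *expanded* by substituting $\pi_W(x):=x(W)-|W|+1$ for the variable of the set $W$.

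**$\{0,\frac12\}$-Chvátal-Gomory Cuts and Odd Closed Walks.** Caprara & Fischetti [1996] and Müller & Schulz [1995] separate classes that contain Möbius ladder inequalities for the linear ordering polytope. For the acyclic subdigraph polytope, the method of Caprara and Fischetti starts from a polynomial list of dicycles, such as those of bounded length.

**Disjunctive Cuts.** Letchford [2001] derives facet defining inequalities for several problems, including the acyclic subdigraph problem, from simple disjunctions. He obtains polynomial separation algorithms as a consequence.

## 3 The Acyclic Subdigraph Problem

The *acyclic subdigraph polytope* $P_{\mathrm{ASP}}$ is the convex hull of the integral solutions of the bound and dicycle constraints

$$0\le x_a\le 1\quad\forall\,a\in A,\qquad\qquad x(C)\le |C|-1\quad\forall\text{ dicycles }C. \tag{ASP}$$

Fix a rational solution $x$ of (ASP), and give each arc the *length* $\ell_a:=1-x_a\ge 0$. Every dicycle then has length at least one, and hence so has every nonempty closed diwalk.

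A *ladder* $L$ with $m\ge1$ rungs consists of nodes $u_i,v_i$ and diwalks

$$P_i\text{ from }u_i\text{ to }v_i,\qquad Q_i\text{ from }v_i\text{ to }u_{i-1},\qquad R_i\text{ from }v_{i-1}\text{ to }u_i,$$

for $i=0,\dots,m-1$, with indices modulo $m$. The *rungs* $P_i$ are nonempty. Apart from this, nodes and diwalks may coincide or intersect in any way. The closed diwalks $C_i:=P_iQ_iP_{i-1}R_i$ form a ring in which $C_i$ and $C_{i+1}$ share $P_i$, see Figure 1.

$$\begin{array}{ccccc}
u_{i-1} & \xleftarrow{\quad Q_i\quad} & v_i & \xrightarrow{\quad R_{i+1}\quad} & u_{i+1}\\[2pt]
{\scriptstyle P_{i-1}}\Big\downarrow & C_i & {\scriptstyle P_i}\Big\uparrow & C_{i+1} & \Big\downarrow{\scriptstyle P_{i+1}}\\[2pt]
v_{i-1} & \xrightarrow{\quad R_i\quad} & u_i & \xleftarrow{\quad Q_{i+1}\quad} & v_{i+1}
\end{array}$$

*Figure 1: Three Successive Rungs of a Ladder.*

Write $C_i\setminus P_i$ for the diwalk $Q_iP_{i-1}R_i$. For $m=2k+1$, the *odd cycle of diwalk inequality* of $L$ is

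$$\sum_{i=0}^{2k}x(C_i\setminus P_i)\ \le\ \sum_{i=0}^{2k}|C_i\setminus P_i|-(k+1). \tag{1}$$

This is the class of Borndörfer & Weismantel [2000], written with their decomposition of $C_i$ into four diwalks. Their *Möbius ladder inequalities* are the case in which all $C_i$ are dicycles.

We define the *length* and the *excess* of a ladder as

$$\ell(L):=\sum_{i=0}^{m-1}\big(\ell(P_i)+\ell(Q_i)+\ell(R_i)\big),\qquad e(L):=\ell(L)-\frac m2 .$$

Inequality (1) says that $\ell(L)\ge k+1$. Its *violation*, the left hand side minus the right hand side, is therefore $\frac12-e(L)$. We have to minimize the excess over the ladders with an odd number of rungs.

**3.1 Lemma (Nonnegative Excess)** *Every ladder $L$, odd or even, has $e(L)\ge0$.*

**Proof.** Each $C_i$ is a nonempty closed diwalk. Together they use every rung twice and every $Q_i$ and $R_i$ once. Thus $m\le\sum_i\ell(C_i)\le 2\,\ell(L)$. □

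For integral $x$ and $m=2k+1$, rounding up gives $\ell(L)\ge k+1$. This is the usual proof that (1) is valid for $P_{\mathrm{ASP}}$.

Let $d(a,b)$ be the minimum length of a *nonempty* diwalk from $a$ to $b$. The *token digraph* $H$ has the node set $V\times V$, where $(a,b)$ records the positions of two tokens. Its arcs and their costs are:

$$\begin{array}{llll}
\textit{forward move} & (a,b)\to(a',b) & \text{for } aa'\in A, & \text{cost } \ell_{aa'},\\
\textit{backward move} & (a,b)\to(a,b') & \text{for } b'b\in A, & \text{cost } \ell_{b'b},\\
\textit{flip} & (a,b)\to(b,a), & & \text{cost } d(a,b)-\tfrac12 .
\end{array}$$

A *tour* is a closed diwalk in $H$.

**3.2 Lemma (Ladders and Tours)** *Let $m\ge1$.*

*(i) Every tour with $m$ flips and cost $c$ yields a ladder with $m$ rungs and excess $c$.*

*(ii) Every ladder $L$ with $m$ rungs yields a tour with $m$ flips and cost at most $e(L)$.*

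**Proof.**
(i) Number the flips cyclically, and let flip $i$ go from $(u_i,v_i)$ to $(v_i,u_i)$. Between flips $i-1$ and $i$, the tokens move from $(v_{i-1},u_{i-1})$ to $(u_i,v_i)$. The forward moves of this stretch trace a diwalk $R_i$ from $v_{i-1}$ to $u_i$. Its backward moves, read in reverse order, trace a diwalk $Q_i$ from $v_i$ to $u_{i-1}$. Let $P_i$ be a nonempty diwalk of length $d(u_i,v_i)$ from $u_i$ to $v_i$. The stretch and flip $i$ together cost $\ell(R_i)+\ell(Q_i)+\ell(P_i)-\frac12$. Summing over $i$ gives $c=e(L)$ for the resulting ladder $L$.

(ii) Start at $(v_{m-1},u_{m-1})$. For $i=0,\dots,m-1$, move the first token forward along $R_i$, move the second token backward along $Q_i$, and flip from $(u_i,v_i)$ to $(v_i,u_i)$. This returns to the start. The cost is at most $e(L)$ because $d(u_i,v_i)\le\ell(P_i)$. □

**3.3 Theorem (Separation of Odd Cycle of Diwalk Inequalities)**
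*Let $x\in\mathbb{Q}^A$ satisfy the bound and dicycle constraints* (ASP) *on $D_n$. In polynomial time, and with $O(n^5)$ arithmetic operations, one can find a most violated inequality* (1) *or decide that none is violated.*

**Proof.**
No tour has negative cost. For tours without flips this holds because $\ell\ge0$. For all others it follows from Lemmas 3.2 (i) and 3.1.

Form $H'$ by adding to the nodes of $H$ a parity bit, which flips change and the other moves preserve. Closed diwalks of $H'$ project to tours, so $H'$ has no negative dicycle. The diwalks from $(a,b,0)$ to $(a,b,1)$ in $H'$ correspond to the tours starting at $(a,b)$ that have an odd number of flips. By Theorem 2.1, we can compute a cheapest such diwalk over all $(a,b)$. Let $\mu$ be its cost.

Lemma 3.2 (i) turns this diwalk into an odd ladder of excess $\mu$. By Lemma 3.2 (ii), no odd ladder has a smaller excess. So this ladder gives a most violated inequality if $\mu<\frac12$, and no inequality (1) is violated otherwise.

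For the running time, shortest paths in $D_n$ give $d(a,b)$ for $a\ne b$, and $d(a,a)=\min_{b\ne a}(\ell_{ab}+d(b,a))$. The digraph $H'$ has $2n^2$ nodes and $O(n^3)$ arcs, so Theorem 2.1 takes $O(n^5)$ operations. The dipath found has fewer than $2n^2$ arcs, and each rung can be chosen with at most $n$ arcs. The ladder therefore has $O(n^3)$ arcs. □

**3.4 Corollary (Möbius Ladders with Dicycles of Any Length)**
*The bounds, the dicycle inequalities, and the inequalities* (1) *form a class of valid inequalities for $P_{\mathrm{ASP}}$ that contains all Möbius ladder inequalities as defined above. This class can be separated in polynomial time at every $x\in\mathbb{Q}^A$.*

**Proof.** Check the bounds. If they hold, check the dicycle inequalities by testing $d(a,a)\ge1$ for all $a\in V$. If these hold as well, apply Theorem 3.3. □

As in the original theorem, the inequality returned need not itself come from a Möbius ladder. Also, (1) counts repeated arcs with multiplicity. It agrees with the 0/1 Möbius ladder inequality of Grötschel, Jünger & Reinelt [1985] when no arc is repeated.

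Our conventions on degenerate ladders do not affect the result. A ladder with a single rung is never violated, because $P_0Q_0$ is a nonempty closed diwalk. Admitting empty rungs, with all $C_i$ still nonempty, would add no violated inequality either. Indeed, suppose that $P_0$ is empty. The $k+1$ closed diwalks $C_1,C_3,\dots,C_{2k+1}=C_0$ use every other piece of $L$ at most once, so $\ell(L)\ge k+1$.

The set packing interpretation of (1) was not needed above. For completeness, we recall the argument of Borndörfer & Weismantel [2000, Theorem 3.2 (ii)] in our notation. In a Möbius ladder, each $W_i:=C_i\setminus P_i$ is a dipath, and $W_i\cup W_{i+1}$ contains the dicycle $C_i$. The $W_i$ thus form an odd closed walk in the conflict graph, and an odd cycle if they are distinct. Since $\pi_{W_i}(x)=1-\ell(W_i)$, the expansion $\sum_i\pi_{W_i}(x)\le k$ of the odd cycle inequality reads $\ell(L)\ge k+1$, which is (1).

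We close with a comparison to the literature.

The closest work is Borndörfer & Weismantel [2000]. The theorem, the length function, and the four-part decomposition are theirs. They split a ladder into composite diwalks and must then fit these together, in a graph with $\Theta(n^4)$ nodes and $\Theta(n^6)$ edges. In $H$, any sequence of moves fits together automatically. The composite diwalks, their conflict graph, and the stable set separation routine all disappear. Of the exchange argument, only the inequality $d(u_i,v_i)\le\ell(P_i)$ remains. The whole computation takes asymptotically fewer operations than their graph has edges.

The count in Lemma 3.1 is the familiar derivation of Möbius ladder inequalities as $\{0,\frac12\}$-cuts, see Caprara & Fischetti [1996] and Fiorini [2006]. We apply it to even ladders too, where it excludes negative dicycles in $H'$. No list of dicycles is required, so their length does not matter. Disjunctive separation, as in Letchford [2001], works with a different class of cuts and rests on linear programming. The proof above needs only shortest paths and returns a most violated member of the class (1) itself.

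The forward, backward, and flip moves are those of Feldman & Ruhl [2006] for the strongly connected Steiner subgraph problem with two terminals, see also Chitnis et al. [2017]. There, a flip costs a shortest path length without rebate, and the tokens travel from one terminal to the other. The parity bit is the standard device for finding odd cycles, as in Barahona & Mahjoub [1986]. For wheel inequalities of the stable set polytope, de Vries [2015] has similarly replaced a dense auxiliary graph by a sparse product graph and applied Johnson's algorithm.
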